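\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,cite}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\cgap}{\mathsf{cgap}}
\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\uP}{\underline{P}}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
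\numberwithin{equation}{section}

\title{Duality Gaps at the Primal Rate: Kolmogorov Widths and the Oracle Complexity of Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the first-order oracle complexity of convex minimization as a function of the Kolmogorov widths of the sublevel sets. The complexity is the same for finding an $\varepsilon$-optimal point and for certifying one by a duality gap. A single method attains the upper bound without knowing the widths or the smoothness of the objective, and the lower bound holds for every profile of widths. In particular, a growth condition may fail completely along an unknown $m$-dimensional subspace, and the duality gap can still be reduced at the optimal primal rate, at the price of a factor $m+1$ and logarithms.
\end{abstract}

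\section{Introduction}\label{sec:intro}

This paper concerns the cost of producing a small duality gap for the problem
\begin{equation}\label{eq:P}
P^*:={\min}_{x\in\bbR^n}\,\{P(x):=f(x)+\Psi(x)\},\tag{P}
\end{equation}
in which $f$ and $\Psi$ are proper, closed and convex. Throughout, $\|\cdot\|$ is the Euclidean norm, and we make two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $\Psi$ is known, and so is an upper bound $D>0$ on the diameter of $\dom\Psi$.
\item\label{A2} At any $x\in\dom\Psi$, an oracle returns $f(x)$ and some $g(x)\in\partial f(x)$. For some $L>0$ and $q\in[1,2]$, the linearization $\ell_x(y):=f(x)+\ip{g(x)}{y-x}$ satisfies
\[
f(y)\le \ell_x(y)+L\|y-x\|^q,\quad\forall\,x,y\in\dom\Psi .
\]
\end{enumerate}
The case $q=1$ covers Lipschitz functions, and $q=2$ covers functions with Lipschitz gradients. We write $\subopt(x):=P(x)-P^*$, let $\calX^*$ be the set of minimizers, and put $\nu:=(3q-2)/2\in[1/2,2]$.

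Growth conditions make the sub-optimality gap decrease quickly. This gap cannot be observed, however, and the growth constants are rarely known, so a method can take advantage of its speed only if a duality gap decreases just as quickly. For the Frank-Wolfe (FW) method under the $(q,r)$-weak growth condition, Pe\~na~\cite{Pena} showed that the sub-optimality gap falls below $\varepsilon$ in $O(\varepsilon^{-(1-r)/(q-1)})$ iterations. Zhao~\cite{Zhao} recently proved the same bound for the best Wolfe gap when $r+q>2$, and asked what can be said about this or other duality gaps when $r+q\le2$.

The underlying question, whether certification is as cheap as minimization, is not specific to the FW method. Suppose that $P$ has the H\"olderian error bound $\dist(x,\calX^*)\le\rho\,\subopt(x)^\gamma$ with $q\gamma<1$. Restarted accelerated methods find an $\varepsilon$-optimal point in the optimal number $O(\varepsilon^{-(1-q\gamma)/\nu})$ of oracle calls~\cite{NN,RdA}, and recent methods adapt to unknown growth and smoothness~\cite{JTZ,Kuruzov}. These guarantees concern the sub-optimality gap. For example, the certificate in~\cite{JTZ} bounds it only once the growth modulus is supplied. The usual unconditional certificate is a gradient of norm $\varepsilon/D$. For $q=2$, this raises the exponent of $1/\varepsilon$ from $\frac{1-2\gamma}{2}$ to $\frac{1-2\gamma}{2(1-\gamma)}$~\cite{IF}. Moreover, error bounds are isotropic: a single direction of poor growth spoils the bound.

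We describe growth by the Kolmogorov widths of the sublevel sets instead. Let $w_k(s)$ be the least $w$ such that $\{x:\subopt(x)\le s\}$ lies within distance $w$ of an affine subspace of dimension less than $k$. Define
\begin{equation}\label{eq:main}
\Lambda^*(\varepsilon):=\sup_{t\ge\varepsilon}\ \inf_{k\ge1}\ \inf_{t\le s\le k^{q-1}t}\ k\left(1+\Big(\frac{L\,w_k(s)^q}{s}\Big)^{1/\nu}\right),
\qquad \calL:=\log_2\Big(2+\frac{LD^q}{\varepsilon}\Big).
\end{equation}
Our main result has two parts.
\begin{enumerate}[label=(\roman*)]
\item One deterministic method, which is given only $\Psi$, $D$ and $\varepsilon$, reaches a duality gap of at most $\varepsilon$ on every instance within $O(\calL^6\Lambda^*(\varepsilon))$ oracle calls (Theorem~\ref{thm:upper}).
\item Take any instance. On the instances whose widths are no larger, up to an unavoidable additive term, every deterministic method needs $\Omega(\Lambda^*(\varepsilon)/\calL^2)$ calls in the worst case merely to find an $\varepsilon$-optimal point (Theorem~\ref{thm:lower}).
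\end{enumerate}
The choices $k=1$ and $k=n+1$ in~\eqref{eq:main} give, up to logarithms, the classical large-scale and small-scale bounds~\cite{NY,NN}. The values of $k$ in between give bounds that, to our knowledge, are new even for the sub-optimality gap. For instance, suppose that $q=2$ and $\subopt(x)\ge\ip{A(x-x^*)}{x-x^*}$ for an unknown matrix $A\succeq0$ with eigenvalues $\mu_1\le\mu_2\le\cdots$. Then the usual factor $1+\sqrt{L/\mu_1}$ improves to $\min_k k(1+\sqrt{L/\mu_k})$. Under a H\"olderian error bound, the duality gap attains the primal exponent $(1-q\gamma)/\nu$, with an extra factor of at most $1+\dim\calX^*$ apart from logarithms. Section~\ref{sec:scen} derives these consequences. It also returns to the FW scenario of~\cite{Zhao} and shows that, if the minimizer is unique, a simple modification of the FW method removes the restriction $r+q>2$.

Several earlier results are close in spirit. For quadratic functions, the conjugate gradient method is known to tolerate a few small eigenvalues~\cite{AL}, and our method can be viewed as a nonlinear form of deflation~\cite{Nicolaides}. When the variables are \emph{given} as a low-dimensional block and a strongly convex block, one can nest an accelerated method inside a cutting-plane method~\cite{GAG}. Here no such splitting is available, and only growth is assumed. Our certificates are the accuracy certificates of~\cite{NOR}; see~\cite{BL,Gladin} for recent work on them. Instance-dependent bounds for certification were obtained in~\cite{BCG} for zeroth-order Lipschitz optimization. Our method is built from the accelerated level method~\cite{LNN,Lan} and the center-of-gravity method~\cite{Levin,Newman}.

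\section{Preliminaries}\label{sec:prelim}

Outside Section~\ref{sec:FW}, the notation $O(\cdot)$ and $\Omega(\cdot)$ hides absolute constants only. We let $\Pi_V$ be the orthogonal projection onto a subspace $V$, and set $\dist(x,\emptyset):=+\infty$. The Fenchel duality gap of~\eqref{eq:P} is
\[
\gap(x,u):=P(x)+f^*(u)+\Psi^*(-u)\ \ge\ \subopt(x).
\]
Suppose that the oracle has been called at $x^1,\ldots,x^T$. We define the \emph{model} and the \emph{certified gap} by
\[
\uP:={\max}_{i}\,\ell_{x^i}+\Psi\qquad\text{and}\qquad \cgap:={\min}_i\,P(x^i)-{\min}_x\,\uP(x).
\]
The model is convex, has compact sublevel sets, and satisfies $\uP\le P$. It increases with every call. The certified gap is computed from the oracle's answers alone, and the following standard fact relates it to $\gap$.

\begin{lemma}\label{lem:cgap}
Let $\pi$ be a probability vector and $u:=\sum_i\pi_ig(x^i)$. For all $x\in\dom\Psi$,
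\[
\gap(x,u)\le P(x)-{\min}_z\,\big\{\textstyle\sum_i\pi_i\ell_{x^i}(z)+\Psi(z)\big\}.
\]
If $x$ is the best queried point, then the right-hand side equals $\cgap$ for some $\pi$.
\end{lemma}

\begin{proof}
We have $\ell_{x^i}(z)=\ip{g(x^i)}{z}-f^*(g(x^i))$. The minimum therefore equals $-\sum_i\pi_if^*(g(x^i))-\Psi^*(-u)$, and the inequality follows from the convexity of $f^*$. The last claim is the minimax theorem.
\end{proof}

We also use Gr\"unbaum's inequality~\cite{Grunbaum}. It states that if $K\subseteq\bbR^d$ is a convex body, then a halfspace whose boundary passes through the centroid of $K$ contains at most the fraction $1-1/e$ of the volume of $K$.

\section{Complexity Analysis of the Duality Gap via Widths}\label{sec:upper}

We begin with the widths and their basic properties, and then prove an averaging lemma. After that we describe the method and bound its number of oracle calls.

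\subsection{The Widths of the Sublevel Sets}

\begin{definition}[Widths]
For $s>0$, let $S(s):=\{x:\subopt(x)\le s\}$. For an integer $k\ge1$, let
\[
w_k(s):=\min_{E}\ \max_{x\in S(s)}\ \dist(x,E),
\]
where $E$ ranges over the affine subspaces of dimension less than $k$. Writing $\calN(R,s):=(LR^q/s)^{1/\nu}$, let
\[
\Lambda(t):=\inf\big\{k\big(1+\calN(w_k(s),s)\big):\ k\ge1,\ t\le s\le k^{q-1}t\big\},
\]
so that $\Lambda^*(\varepsilon)=\sup_{t\ge\varepsilon}\Lambda(t)$.
\end{definition}

\begin{remark}
The minimum over $E$ is attained because $S(s)$ is compact. For $x^*\in\calX^*$ and $s\le t$, convexity gives $S(s)\subseteq S(t)\subseteq x^*+(t/s)(S(s)-x^*)$. Hence
\begin{equation}\label{eq:scaling}
w_k(s)\le w_k(t)\le (t/s)\,w_k(s),\quad\forall\,0<s\le t .
\end{equation}
\end{remark}

\begin{remark}
Since $w_1\le D$ and $w_{n+1}=0$, we always have
\begin{equation}\label{eq:trivial}
\Lambda^*(\varepsilon)\le1+\min\{\calN(D,\varepsilon),\,n\},\qquad\text{and so}\qquad\log\Lambda^*(\varepsilon)=O(\calL).
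\end{equation}
\end{remark}

\subsection{A Key Averaging Lemma}

The method works in \emph{phases}. At the start of a phase, let $\Delta:=\cgap$, let $y$ be the best queried point, and let $\tau:=P(y)-\Delta/2$. The phase ends immediately after the first oracle call that makes $\cgap\le3\Delta/4$. Since $\min\uP\ge P(y)-\Delta$ throughout, the following holds as long as the phase has not ended:
\begin{equation}\label{eq:alive}
P(x)>\tau+\Delta/4\ \text{ for every queried }x,\qquad\text{and}\qquad\min\uP<\tau-\Delta/4 .
\end{equation}

For $\lambda\in(0,1]$, let $H_\lambda(z):=y+\lambda(z-y)$. An \emph{averaging sequence at scale $\lambda$} starts from $x_0:=y$. Its $j$-th step uses two points $z_j,z_j'\in\dom\Psi$ and $\theta_j:=2/(j+1)$ to form
\begin{equation}\label{eq:avg}
v_j:=(1-\theta_j)x_{j-1}+\theta_jH_\lambda(z_j),\qquad x_j:=(1-\theta_j)x_{j-1}+\theta_jH_\lambda(z_j').
\end{equation}
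As $\theta_1=1$, the point $H_\lambda^{-1}(x_j)$ is a convex combination of $z_1',\ldots,z_j'$.

\begin{lemma}\label{lem:avg}
If $\ell_{v_j}(z_j')+\Psi(z_j')\le\tau$ for $j=1,\ldots,i$, then
\[
P(x_i)\le P(y)-\frac{\lambda\Delta}{2}+\frac{4L}{i^{\nu}}\Big(\lambda^2\sum_{j=1}^i\|z_j'-z_j\|^2\Big)^{q/2}.
\]
\end{lemma}

\begin{remark}
For $\lambda=1$ and $z_j=z'_{j-1}$, this is the usual estimate for the accelerated level method~\cite{Lan}. We use two further freedoms. The scale $\lambda$ lets us cut off distant points by querying near $y$. Also, jumps from $z'_{j-1}$ to $z_j$ cost nothing, so acceleration can continue across different subproblems.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\tau_\lambda:=P(y)-\lambda\Delta/2$ and $e_j:=\lambda\|z_j'-z_j\|$. The convex function $\ell_{v_j}+\Psi$ is at most $P(y)$ at $y$ and at most $\tau$ at $z'_j$, so it is at most $\tau_\lambda$ at $H_\lambda(z_j')$. Since $\|x_j-v_j\|=\theta_je_j$, Assumption~\ref{A2} gives
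\[
P(x_j)-\tau_\lambda\le(1-\theta_j)(P(x_{j-1})-\tau_\lambda)+L\theta_j^qe_j^q .
\]
Multiply by $j(j+1)/2$ and sum over $j\le i$. Using $\theta_j^q\,j(j+1)/2\le2i^{2-q}$ and H\"older's inequality, we obtain
\[
\frac{i(i+1)}2\,(P(x_i)-\tau_\lambda)\le2Li^{2-q}\sum_je_j^q\le2Li^{3-3q/2}\Big(\sum_je_j^2\Big)^{q/2}.\qedhere
\]
\end{proof}

\subsection{The Method}

Within a phase, $Q:=\{x:\uP(x)\le\tau\}$ always refers to the \emph{current} model. It is a compact convex set that shrinks as calls are made, and it is nonempty by~\eqref{eq:alive}.

Algorithm~\ref{alg:attempt} maintains a subspace $V$ of directions along which $P$ has been seen to grow slowly. Each pass of its loop examines one slice $F$ of $Q$ orthogonal to $V$. The pass either removes the whole slice, which amounts to a center-of-gravity step in $V$, or finds a new direction of slow growth. The set $F$ shrinks together with $Q$.

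\begin{algorithm}[ht]
\caption{$\textsc{Attempt}(a,N)$, for positive integers $a$ and $N$}\label{alg:attempt}
\begin{algorithmic}[1]
\State Set $R:=2^{5-a}D$ and $V:=\{0\}$. Start an averaging sequence at scale $1$, the \emph{long sequence}.
\Loop
 \State Let $\xi$ be the centroid of $\Pi_VQ$, and let $F$ denote $\{x\in Q:\Pi_Vx=\xi\}$.
 \State Pick any $c\in F$ and set $\lambda:=2^{-a}$.
 \While{$\textsc{Run}(c,\lambda)$ returns a point $\bar z$}\Comment{upward stage}
  \State $c:=\bar z$ and $\lambda:=2\lambda$
 \EndWhile
 \While{$F\ne\emptyset$}\Comment{downward stage}
  \State $\lambda:=\lambda/2$
  \If{$\textsc{Run}(c,\lambda)$ returns a point $\bar z$}
   \State $V:=V+\bbR(\bar z-c)$, and go to the next pass
  \EndIf
 \EndWhile
\EndLoop
\Statex
\Procedure{Run}{$c,\lambda$}
 \State If $\lambda<1$, start a new averaging sequence at scale $\lambda$. If $\lambda=1$, resume the long sequence.
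 \While{$\dist(c,F)<R/\lambda$}
  \State Let $j$ be the next index of the sequence and $z_j$ the projection of $c$ onto $F$. Query $v_j$.
  \If{now $\dist(c,F)\ge R/\lambda$}
   \State Drop step $j$ from the sequence (its cut stays in the model) and \Return \textsc{far}.
  \EndIf
  \State Let $z_j'$ be the projection of $c$ onto $F$. Query $x_j$.
  \If{$\lambda<1$ and $j=N$} \Return $\bar z:=H_\lambda^{-1}(x_N)$.\EndIf
 \EndWhile
 \State \Return \textsc{far}.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The complete method is as follows. It first queries any $x^1\in\dom\Psi$ and then a minimizer of $\ell_{x^1}+\Psi$. By~\ref{A2}, this gives $\cgap\le LD^q$. It then executes phases until $\cgap\le\varepsilon$. To execute a phase, it lists the pairs $(a,N)$ with $N\in\{1,2,4,\ldots\}$ in order of increasing $a+\log_2N$. For $B=1,2,4,\ldots$ and $j=1,\ldots,B$, it runs \textsc{Attempt} with the $j$-th pair for at most $B/j$ oracle calls. All cuts are kept.

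\subsection{Bounding the Number of Oracle Calls}

\begin{theorem}\label{thm:upper}
Under~\ref{A1} and~\ref{A2}, the method reaches $\cgap\le\varepsilon$ within $O(\calL^6\Lambda^*(\varepsilon))$ oracle calls.
\end{theorem}

We prove three lemmas about a single attempt, each of which applies while the phase has not ended. Let $Q_0$ be the set $Q$ at the start of the attempt.

We first record a bound on each run. In a completed step, $z_j'$ belongs to the convex set onto which $c$ was projected to obtain $z_j$. Hence $\|z_j'-z_j\|^2\le\|z_j'-c\|^2-\|z_j-c\|^2$. The distances from $c$ are nondecreasing during a run and less than $R/\lambda$, so
\begin{equation}\label{eq:move}
\lambda^2\textstyle\sum_j\|z_j'-z_j\|^2\le R^2,\quad\text{where the sum is over the completed steps of any one run.}
\end{equation}
Also, $z'_j\in Q$ after $v_j$ has been queried, so Lemma~\ref{lem:avg} applies to all our sequences.

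\begin{lemma}\label{lem:pass}
A pass makes at most $2a$ runs with $\lambda<1$ and at most one run with $\lambda=1$. A completed pass either leaves $F=\emptyset$ or enlarges $V$. In the latter case, the final $c$, $\bar z$ and $\lambda$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $c,\bar z\in Q_0$, the vector $\bar z-c$ is orthogonal to the old $V$, and $\|\bar z-c\|\ge R/(2\lambda)\ge R$;
\item $P(H_\lambda(c))$ and $P(H_\lambda(\bar z))$ are both at most $P(y)+4LR^q/N^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $\bar z$ returned at scale $\lambda$ is a convex combination of points of $F$, so it lies in the set $F$ as it was when that run began. By Lemma~\ref{lem:avg} and~\eqref{eq:move}, it satisfies
\begin{equation}\label{eq:low}
P(H_\lambda(\bar z))\le P(y)+4LR^q/N^\nu .
\end{equation}
In particular, $c\in Q_0$ and $\Pi_Vc=\xi$ throughout the pass.

A run at scale $1$ never returns a point. A run at scale $2^{-a}$ has $R/\lambda=32D$, so it returns \textsc{far} only if $F=\emptyset$. Thus $\lambda$ stays in $[2^{-a},1]$, which gives the count of runs.

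Suppose that $V$ is enlarged at scale $\lambda$, so that $\lambda\le1/2$. The preceding run had scale $2\lambda$ and returned \textsc{far}. Hence $\dist(c,F)\ge R/(2\lambda)$ when the last run began, and (i) follows. For $\bar z$, part (ii) is~\eqref{eq:low}. For $c$, note that the first run of the pass returned a point, since otherwise $F$ would have been empty. So $c$ was returned in the upward stage at some scale $\lambda'\ge\lambda$, and $H_{\lambda'}(c)$ satisfies the bound in~\eqref{eq:low}. The point $H_\lambda(c)$ lies on the segment from $y$ to $H_{\lambda'}(c)$, so it satisfies the same bound.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $\kappa:=\Delta/(\Delta+4LD^q)$. If $d:=\dim V\ge1$ at the start of a pass, then $\Pi_VQ$ has positive $d$-dimensional volume, and the number of earlier passes is at most $d+3d\ln(dD/(\kappa R))$. If $d=0$, there is no earlier pass.
\end{lemma}

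\begin{proof}
When $V=\{0\}$ we have $F=Q\neq\emptyset$. So the first pass, if it is completed, enlarges $V$. This settles the case $d=0$.

Let $d\ge1$. On $Q_0$ we have $\ell_y+\Psi\le\tau$, and hence $\uP\le P\le\tau+LD^q$. If $z_*$ minimizes the current model, then~\eqref{eq:alive} and convexity give $Q\supseteq(1-\kappa)z_*+\kappa Q_0$. By Lemma~\ref{lem:pass}(i), $Q_0$ contains $d$ segments of length $R$ whose directions form an orthogonal basis of $V$. It therefore contains their Minkowski average, which is a cube of side $R/d$ parallel to $V$. Thus
\[
\vol_d(\Pi_VQ)\ge(\kappa R/d)^d .
\]
Now we bound the volume from above, with the convention $\vol_0=1$. A pass that enlarges $V$ multiplies it by at most $D$. Any other pass removes the centroid $\xi$ from the convex set $\Pi_VQ$, and so multiplies it by at most $1-1/e$ by Gr\"unbaum's inequality. If there were $i$ passes of the second kind, then $(\kappa R/d)^d\le D^d(1-1/e)^i$. Hence $i\le3d\ln(dD/(\kappa R))$.
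\end{proof}

\begin{lemma}\label{lem:good}
In a phase with $\varepsilon<\Delta\le LD^q$, there is a listed pair $(a,N)$ with $a+\log_2N=O(\calL)$ such that $\textsc{Attempt}(a,N)$, whenever it is started, ends the phase within $O(\calL^2\Lambda(\Delta))$ oracle calls.
\end{lemma}

\begin{proof}
Choose $k\ge1$ and $s\in[\Delta,k^{q-1}\Delta]$ such that $k(1+\calN(w_k(s),s))\le2\Lambda(\Delta)$, and put
\[
w:=\max\{w_k(s),(\Delta/L)^{1/q}\}\le D .
\]
Let $a\ge1$ be such that $16w\le R<32w$, and let $N\ge1$ be the least power of two with $4LR^q/N^\nu\le s$. Then $a=O(\calL)$ and $N=O(1+\calN(w_k(s),s))$. Thus $kN=O(\Lambda(\Delta))$, and $\log(kN)=O(\calL)$ by~\eqref{eq:trivial}.

\emph{The dimension of $V$.} By~\eqref{eq:scaling}, $S(2s)$ lies within distance $2w$ of a translate of some linear subspace $E$ with $\dim E\le k-1$. Consider an enlargement of $V$. Since $\subopt(y)\le\Delta\le s$, Lemma~\ref{lem:pass} shows that $H_\lambda(c)$ and $H_\lambda(\bar z)$ lie in $S(2s)$ and are at least $R/2\ge8w$ apart. Their difference is within distance $4w$ of $E$. So the new unit direction $u$ has $\dist(u,E)\le1/2$, that is, $\|\Pi_Eu\|^2\ge3/4$. The directions $u_1,\ldots,u_d$ found in this way are orthonormal, and therefore
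\[
3d/4\le\textstyle\sum_{i=1}^d\|\Pi_Eu_i\|^2\le\dim E\le k-1 .
\]
By Lemma~\ref{lem:volume}, the attempt starts at most $J:=Ck\calL$ passes, for an absolute constant $C\ge1$.

\emph{Runs with $\lambda<1$.} There are at most $2aJ$ of them, and each makes at most $2N$ calls. Their total cost is $O(kN\calL^2)$.

\emph{Runs with $\lambda=1$.} There are at most $J$ of them, and each drops at most one step. Suppose that the long sequence has completed $i$ steps and the phase has not ended. Then~\eqref{eq:alive}, Lemma~\ref{lem:avg} and~\eqref{eq:move} give $\Delta/4<4L(JR^2)^{q/2}/i^\nu$. Since $\Delta\ge k^{1-q}s$ and $q/2+q-1=\nu$, it follows that
\[
i^\nu\le4(C\calL)^{q/2}\,k^{\nu}\cdot\frac{4LR^q}{s}\le4(C\calL)^{q/2}(kN)^\nu .
\]
As $q/2\le\nu$, we get $i=O(kN\calL)$. The total cost of the attempt is thus $O(kN\calL^2)=O(\calL^2\Lambda(\Delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
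The pair in Lemma~\ref{lem:good} has index $O(\calL^2)$ in the list. So the phase ends in a round with $B=O(\calL^4\Lambda(\Delta))$. Round $B$ makes at most $B(1+\ln B)$ calls, and $\ln B=O(\calL)$. A phase therefore costs $O(\calL^5\Lambda^*(\varepsilon))$ calls. Each phase multiplies $\cgap$ by at most $3/4$, so there are $O(\calL)$ phases.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} counts oracle calls only. The method computes exact centroids and projections onto level sets of the model, and we make no claim about its arithmetic cost. We have not optimized the power of $\calL$. Three of the six factors come from the search over $(a,N)$.
\end{remark}

\section{A Matching Lower Bound for Every Profile of Widths}\label{sec:lower}

A deterministic method chooses each query as a function of $\Psi$ and the previous answers. It may know $L$, $q$, $\varepsilon$ and the widths $w_k(\cdot)$ below. We count its output as a query.

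\begin{theorem}\label{thm:lower}
Let $w_k(\cdot)$ and $\Lambda^*:=\Lambda^*(\varepsilon)$ belong to any instance that satisfies~\ref{A1} and~\ref{A2}, and suppose that $\Lambda^*\ge2^{26}$. There are an integer $T=\Omega(\Lambda^*/\log^2\Lambda^*)$ and a ball $\calC\subseteq\bbR^{2T}$ of diameter at most $D$ with the following property. For every deterministic method, there is a convex function $\hat f$ satisfying~\ref{A2} on $\bbR^{2T}$, with the same $L$ and $q$, such that:
\begin{enumerate}[label=(\roman*)]
\item the widths of the problem $\min_{\calC}\hat f$ satisfy
\begin{equation}\label{eq:dominated}
\hat w_k(s)\le w_k(s)+114\,(s/L)^{1/q},\quad\forall\,k\ge1,\ s>0;
\end{equation}
\item none of the first $T$ queries of the method is $\varepsilon$-optimal for this problem.
\end{enumerate}
\end{theorem}

\begin{remark}
An additive term as in~\eqref{eq:dominated} cannot be avoided when the dimension grows, since $\{\hat f\le\min \hat f+s\}$ contains a ball of radius $(s/L)^{1/q}$. This term changes $\Lambda^*$ by at most a constant factor. Consider, then, the class of all instances with the given $L$, $q$ and $D$ that satisfy~\eqref{eq:dominated}. On this class, the deterministic complexities of minimization and of certification both lie between $\Omega(\Lambda^*/\calL^2)$ and $O(\calL^6\Lambda^*)$. The lower bound is a worst-case statement about the class, and individual members may be easier.
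\end{remark}

The proof uses the resisting oracle of~\cite{NY}. The hard function is a sum, over all dyadic block lengths, of homogeneous versions of the smoothed maxima in~\cite{GN}.

\subsection{The Building Blocks}

Let $T=2^l$ with $l\ge1$, and let $b>0$. Define
\[
M:=\{x\in\bbR^{2T}:\ b=x_1\ge x_2\ge\cdots\ge x_T\ge0,\ \ x_{T+1}=\cdots=x_{2T}=0\}.
\]
For $m\in\{2,4,\ldots,T\}$, split $\{1,\ldots,T\}$ into consecutive blocks $I$ of length $m$. With $\omega_j:=1-(j-1)/(2m)\in(1/2,1]$, let
\[
\vartheta(z):=\max_{1\le j\le m}\omega_j|z_j-z_1|\quad(z\in\bbR^m),\qquad \Theta_m(x):=\Big(\sum_I\vartheta(x_I)^2\Big)^{1/2},
\]
and define
\begin{equation}\label{eq:phi}
\phi_m(x):=\Big(\min_{z\in\bbR^{2T}}\ \Theta_m(z)^2+2m\|x-z\|^2\Big)^{1/2},\qquad\phi_1(x):=\dist(x,M).
\end{equation}
For $m\ge2$, both $\Theta_m$ and $\phi_m$ are seminorms, and $\phi_m\le\Theta_m\le\sqrt2\|\cdot\|$. From $\Theta_m(x)\le\Theta_m(z)+\sqrt2\|x-z\|$ we also get
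\begin{equation}\label{eq:Theta}
\Theta_m\le\sqrt2\,\phi_m .
\end{equation}
Each $\phi_m^2$, including $\phi_1^2$, is differentiable. Let $g_m(x):=(q/2)\phi_m(x)^{q-2}\nabla\phi_m^2(x)$ if $\phi_m(x)>0$, and $g_m(x):=0$ otherwise. Then $g_m(x)$ is a subgradient of $\phi_m^q$ at $x$.

\begin{lemma}\label{lem:blocks}
For every $m\in\{1,2,4,\ldots,T\}$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\phi_m(x')^q\le\phi_m(x)^q+\ip{g_m(x)}{x'-x}+14\,m^{q-1}\|x'-x\|^q$ for all $x,x'$.
\item If $i\ge0$ and $x_j=0$ for $i<j\le T$, then $g_m(x)_j=0$ for $i+1<j\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\delta:=\|x'-x\|>0$, $\alpha:=\phi_m(x)$ and $e:=\phi_m(x')^q-\alpha^q-\ip{g_m(x)}{x'-x}$. The function $\phi_m$ is $\sqrt2$-Lipschitz. Using at $x'$ the minimizer (or projection) that belongs to $x$, we see that
\[
\phi_m(x')^2\le\alpha^2+\ip{\nabla\phi_m^2(x)}{x'-x}+2m\delta^2 .
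\]
If $\alpha\ge m\delta$, then the concavity of $u\mapsto u^{q/2}$ gives $e\le q\alpha^{q-2}m\delta^2\le2m^{q-1}\delta^q$. If $\alpha<m\delta$, then the Lipschitz bound gives $e\le2\sqrt2\,q\,(\alpha+\sqrt2\delta)^{q-1}\delta\le14m^{q-1}\delta^q$.

(ii) The vector $g_m(x)$ is a multiple of $x-z$, where $z$ is the minimizer in~\eqref{eq:phi} if $m\ge2$, and the projection of $x$ onto $M$ if $m=1$. So it suffices to show that $z_j=0$ for $i+1<j\le T$. For $m=1$, setting these coordinates to zero keeps $z$ in $M$ and does not increase its distance to $x$. The claim follows from the uniqueness of the projection.

For $m\ge2$, the minimization separates over the blocks, and $z_I=0$ whenever $x_I=0$. Only a block containing both $i$ and $i+2$ remains. Renumber its indices as $1,\ldots,m$, renumber $i$ accordingly, and let $\vartheta'(z):=\max_{j\le i+1}\omega_j|z_j-z_1|\le\vartheta(z)$. Let $z$ minimize $\vartheta'(z)^2+2m\|x_I-z\|^2$, so that $z_j=0$ for $j\ge i+2$. The subgradients of $\vartheta'$ have entries in $[-1,1]$, so the optimality condition gives $|z_{i+1}|\le\vartheta'(z)/(2m)$. Hence, for $j\ge i+2$,
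\[
\omega_j|z_j-z_1|\le\omega_{i+2}\big(|z_{i+1}-z_1|+|z_{i+1}|\big)\le\Big(\frac{\omega_{i+2}}{\omega_{i+1}}+\frac1{2m}\Big)\vartheta'(z)\le\vartheta'(z).
\]
Thus $\vartheta(z)=\vartheta'(z)$, and $z$ is also the minimizer when $\vartheta'$ is replaced by $\vartheta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: The parameters.} Choose $t\ge\varepsilon$ with $\Lambda(t)\ge\Lambda^*/2$. Let $l\ge1$ be the largest integer such that $T:=2^l$ satisfies $2^{24}l^2T\le\Lambda(t)$. Then $T=\Omega(\Lambda^*/\log^2\Lambda^*)$. For $k\le T$, let $m_k$ be the least power of two with $m_k\ge T/k$, and let $s_k:=k^{q-1}t$. For $s\in[t,s_k]$, the definition of $\Lambda(t)$ gives
\[
\calN(w_k(s),s)\ge2^{24}l^2T/k-1\ge2^{22}l^2m_k .
\]
Since $\nu/q\ge1/2$ and $2\nu\ge1$, this implies
\begin{equation}\label{eq:wide}
w_k(s)\ge2048\,m_k^{\nu/q}\,(ls/L)^{1/q},\quad\forall\,k\le T,\ s\in[t,s_k].
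\end{equation}
Set $b:=4(224\,l\,t\,T^{q-1}/L)^{1/q}$. Using $T\le km_k$ and $\nu/q=3/2-1/q$, we find that
\begin{equation}\label{eq:b}
b\sqrt{m_k}\le896\,m_k^{\nu/q}(ls_k/L)^{1/q}\le w_k(s_k)/2,\quad\forall\,k\le T .
\end{equation}
Let $\calC$ be the ball of radius $b\sqrt T$ centered at the origin. By~\eqref{eq:b} with $k=1$, its diameter is at most $D$.

\medskip\noindent
\emph{Step 2: A hard function.} Define
\[
f_0:=\frac L{112}\Big(\phi_1^q+\frac1l\sum_{m\in\{2,4,\ldots,T\}}m^{1-q}\phi_m^q\Big),
\]
with the subgradient formed from the $g_m$. By Lemma~\ref{lem:blocks}(i), $f_0$ satisfies~\ref{A2} on $\bbR^{2T}$ with constant $L/4$. It is nonnegative and vanishes at the point $x^*\in M\cap\calC$ whose first $T$ coordinates equal $b$.

Suppose that $x_T=0$. If $|x_1-b|\ge b/4$, then $\phi_1(x)\ge b/4$. Otherwise $|x_1|\ge3b/4$, and~\eqref{eq:Theta} gives $\phi_T(x)\ge|x_1|/(2\sqrt2)\ge b/4$. By the choice of $b$,
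\begin{equation}\label{eq:high}
x_T=0\quad\Longrightarrow\quad f_0(x)\ge\frac{L\,T^{1-q}}{112\,l}\,(b/4)^q=2t .
\end{equation}

\medskip\noindent
\emph{Step 3: Its widths at levels $s\ge t$.} For $m\in\{1,2,4,\ldots,T\}$, let $E_m$ consist of the vectors that are constant on each block of length $m$, equal $b$ on the first block, and vanish beyond coordinate $T$. This is an affine subspace of dimension $T/m-1$. Let $f_0(x)\le s$. Then
\[
\phi_1(x)\le112(s/L)^{1/q},\qquad \phi_m(x)\le112\,m^{1-1/q}(ls/L)^{1/q}\quad(m\ge2).
\]
We bound $\dist(x,E_m)$ in two ways. First, for $m\ge2$, replace each block of $x$ by its first entry, then replace the first block by $b$ and the last $T$ coordinates by $0$. This moves $x$ by at most $2\sqrt m\,\Theta_m(x)+(\sqrt m+1)\phi_1(x)$. Together with~\eqref{eq:Theta}, we get
\begin{equation}\label{eq:first}
\dist(x,E_m)\le560\,m^{\nu/q}(ls/L)^{1/q}.
\end{equation}
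This also holds for $m=1$, because $M\subseteq E_1$. Second, the oscillations of a point of $M$ over the blocks sum to at most $b$, so
\begin{equation}\label{eq:second}
\dist(x,E_m)\le b\sqrt m+112(s/L)^{1/q}.
\end{equation}
Let $w_k^0(s)$ denote the widths of $\{f_0\le s\}$. For $k\le T$, take $m=m_k$, so that $\dim E_m<k$. Apply~\eqref{eq:first} and~\eqref{eq:wide} if $t\le s\le s_k$, and apply~\eqref{eq:second} and~\eqref{eq:b} if $s\ge s_k$. For $k>T$, use $M\subseteq E_1$. In every case,
\begin{equation}\label{eq:w0}
w_k^0(s)\le w_k(s)+112(s/L)^{1/q},\quad\forall\,k\ge1,\ s\ge t .
\end{equation}

\medskip\noindent
\emph{Step 4: Hiding the coordinates.} We replace the first $T$ coordinate vectors by orthonormal vectors $u_1,\ldots,u_T$. This determines a rotated copy of $f_0$, since $f_0$ depends on the remaining coordinates only through their norm. When the method makes its $i$-th query $x^i$, we choose $u_i$ orthogonal to $u_1,\ldots,u_{i-1}$ and to $x^1,\ldots,x^i$. This is possible because $2i-1<2T$.

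In the final coordinates, $x^i$ vanishes in positions $i,\ldots,T$. By Lemma~\ref{lem:blocks}(ii), the value and the subgradient $g^i$ at $x^i$ are determined by $x^i$ and $u_1,\ldots,u_i$. We can therefore answer the query before choosing the later vectors. From now on, $f_0$ and $x^*$ denote the rotated function and its minimizer. By~\eqref{eq:high}, $f_0(x^i)\ge2t$ for $i=1,\ldots,T$.

\medskip\noindent
\emph{Step 5: The levels $s<t$.} We shrink the low sublevel sets without changing the answers, by a convex-envelope construction as in~\cite{ALM}. Put $x^0:=x^*$ and $g^0:=0$. For $i=0,\ldots,T$, let
\[
h_i(z):=f_0(x^i)+\ip{g^i}{z-x^i}+(L/2)\|z-x^i\|^q\ \ge\ f_0(z).
\]
Let $\hat f$ be the convex hull of these functions~\cite[Theorem~5.6]{Rock}, namely
\[
\hat f(x):=\inf\Big\{\textstyle\sum_i\pi_ih_i(z^i):\ \pi\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iz^i=x\Big\}.
\]
Then $\hat f$ is convex and $f_0\le\hat f\le h_i$ for all $i$. So $\hat f(x^i)=f_0(x^i)$ and $g^i\in\partial\hat f(x^i)$, and the answers in Step~4 are valid for $\hat f$. Since $\min_\calC\hat f=\hat f(x^*)=0$ and $2t>\varepsilon$, part (ii) follows.

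Next we check~\ref{A2}. For all $z$ and $\delta$,
\[
\|z+\delta\|^q+\|z-\delta\|^q\le2(\|z\|^2+\|\delta\|^2)^{q/2}\le2\|z\|^q+2\|\delta\|^q .
\]
Shifting every $z^i$ by $\pm\delta$ thus gives $\hat f(x+\delta)+\hat f(x-\delta)\le2\hat f(x)+L\|\delta\|^q$. For any $g\in\partial\hat f(x)$ we have $\hat f(x-\delta)\ge\hat f(x)-\ip g\delta$, and~\ref{A2} follows.

It remains to prove~\eqref{eq:dominated}. For $s\ge t$, it follows from~\eqref{eq:w0} and $\hat f\ge f_0$. For $s<t$, we first observe that $h_i\ge t$ when $i\ge1$. Indeed,
\[
0\le f_0(x^i+2\delta)\le f_0(x^i)+2\ip{g^i}{\delta}+L\|\delta\|^q=2h_i(x^i+\delta)-f_0(x^i).
\]
Now let $\hat f(x)\le s<s'\le t$, and choose $\pi$ and $z^i$ as above with $\sum_i\pi_ih_i(z^i)\le s'$. Then $\sum_{i\ge1}\pi_i\le s'/t$. So the point
\[
z:=x^*+(t/s')\textstyle\sum_{i\ge1}\pi_i(z^i-x^*)
\]
is a convex combination of $x^*,z^1,\ldots,z^T$, and $f_0(z)\le t$. Moreover,
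\[
\|x-x^*-(s'/t)(z-x^*)\|=\pi_0\|z^0-x^*\|\le(2s'/L)^{1/q}.
\]
Letting $s'\downarrow s$, we obtain $\hat w_k(s)\le(s/t)w_k^0(t)+2(s/L)^{1/q}$. By~\eqref{eq:w0} and~\eqref{eq:scaling}, this is at most $w_k(s)+114(s/L)^{1/q}$.\qed

\section{Some Important Scenarios}\label{sec:scen}

\subsection{Growth Away from an Unknown Subspace}

\begin{corollary}\label{cor:heb}
Let $\rho>0$ and $0<\gamma\le1/q$. Suppose that some affine subspace $E$ of dimension less than $k$ satisfies
\begin{equation}\label{eq:hebE}
\dist(x,E)\le\rho\,\subopt(x)^\gamma,\quad\forall\,x\in\dom\Psi .
\end{equation}
Then the method of Section~\ref{sec:upper} reaches $\cgap\le\varepsilon$ within
\[
O\bigg(\calL^6\Big(k+k^{\beta}\Big(\frac{L\rho^q}{\varepsilon^{1-q\gamma}}\Big)^{1/\nu}\Big)\bigg)\ \text{ oracle calls},\qquad\text{where }\ \beta:=1-\frac{(q-1)(1-q\gamma)}{\nu}\le1 .
\]
In particular, this holds with $k=1+\dim\calX^*$ under the $(\rho,\gamma)$-H\"olderian error bound.
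\end{corollary}

\begin{proof}
We have $w_k(s)\le\rho s^\gamma$, and $\calN(\rho s^\gamma,s)$ is nonincreasing in $s$. Take $s=k^{q-1}t$ in the definition of $\Lambda(t)$ and apply Theorem~\ref{thm:upper}. For the last claim, let $E$ be the affine hull of $\calX^*$.
\end{proof}

\begin{remark}
Condition~\eqref{eq:hebE} requires no growth at all along $E$. For $q=2$ we have $\beta=1/2+\gamma$, so when $\gamma<1/2$ the leading term is sublinear in $k$. This saving comes from the long sequence in Algorithm~\ref{alg:attempt}.
\end{remark}

\begin{corollary}\label{cor:quad}
Let $q=2$. Suppose that $\subopt(x)\ge\ip{A(x-x^*)}{x-x^*}$ on $\dom\Psi$, where $x^*\in\calX^*$ and $A\succeq0$ has eigenvalues $\mu_1\le\cdots\le\mu_n$, not all zero. Then the method reaches $\cgap\le\varepsilon$ within
\[
O\Big(\calL^6\min_{k:\,\mu_k>0}k\big(1+\sqrt{L/\mu_k}\,\big)\Big)\ \text{ oracle calls}.
\]
\end{corollary}

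\begin{proof}
Let $E$ be $x^*$ plus the span of the first $k-1$ eigenvectors. Then~\eqref{eq:hebE} holds with $\gamma=1/2$ and $\rho=\mu_k^{-1/2}$.
\end{proof}

\subsection{The FW Method on Uniformly Convex Sets}\label{sec:FW}

We close with the scenario of~\cite[Section~4]{Zhao}, where $\Psi$ is the indicator function of a compact convex set $\calC$ that is accessed only by linear minimization. In this subsection the norm is arbitrary. The set $\calC$ is $(\mu,p)$-uniformly convex with $p\ge2$. We use only the following consequence~\cite[Lemma~2.1]{Kerdreux}: with $\alpha:=\mu/(2p)$, every minimizer $s$ of $\ip g\cdot$ over $\calC$ satisfies
\begin{equation}\label{eq:uc}
\ip g{x-s}\ge\alpha\|g\|_*\|x-s\|^p,\quad\forall\,x\in\calC .
\end{equation}
Under a $(\rho,\gamma)$-H\"olderian error bound, the $(q,r)$-weak growth condition holds with $r=\gamma q/p$~\cite{Pena}. If $\gamma>0$, the regime $r+q\le2$ left open in~\cite{Zhao} forces $q<p$.

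Since slices of $\calC$ are no longer available, we cancel the slope of the certificate by iterative refinement. Given $\sigma,\eta>0$, the procedure $\textsc{Tilt}(\sigma,\eta)$ sets $A_0:=0$ and repeats the following for $j=1,2,\ldots$
\begin{enumerate}[label=\arabic*.]
\item Apply the FW method with exact line search to $F_j:=A_{j-1}+2^{-j}f$, starting anywhere in $\calC$. Stop at the first iterate $x^j$ at which the Wolfe gap $G:=\max_{s\in\calC}\ip{\nabla F_j(x^j)}{x^j-s}$ is at most $\eta$, or $\|\nabla F_j(x^j)\|_*\le2^{-j}\sigma$.
\item Set $A_j:=A_{j-1}+2^{-j}\ell_{x^j}$. If $G\le\eta$, return $x^1$ and the number $f(x^1)-(F_j(x^j)-G)/(1-2^{-j})$.
\end{enumerate}
The affine function $A_j$ is the linearization of $F_j$ at $x^j$, so $\min_\calC A_j=F_j(x^j)-G$. By Lemma~\ref{lem:cgap}, the returned number always bounds a duality gap at $x^1$.

\begin{theorem}\label{thm:FW}
Let~\ref{A1},~\ref{A2} and~\eqref{eq:uc} hold with $1<q<p$. Suppose that there is a unique minimizer $x^*$, and that $\|x-x^*\|\le\rho\,\subopt(x)^\gamma$ on $\calC$ for some $\gamma\in(0,1]$. For $\varepsilon\in(0,1)$, run $\textsc{Tilt}(\sigma,\varepsilon/5)$ with $\sigma=1,\frac12,\frac14,\ldots$ until the returned number is at most $\varepsilon$. The total number of FW iterations is
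\[
O\big(\varepsilon^{-\frac{1-r}{q-1}}\big),\qquad\text{where }\ r:=\gamma q/p,
\]
and the constant depends only on $L,D,\alpha,p,q,\rho$ and $\gamma$.
\end{theorem}

\begin{proof}
Let $\eta:=\varepsilon/5$ and $\sigma\le1$. Since $G\le D\|\nabla F_j(x^j)\|_*$, the procedure stops in some round $J=O(\calL)$.

\emph{Cost of one call.} Consider a non-final iterate $x$ of round $j$, with Wolfe gap $G$ and FW point $s$. By~\eqref{eq:uc}, $\|x-s\|^p\le2^jG/(\alpha\sigma)$. Hence
\[
F_j(x+\theta(s-x))\le F_j(x)-\theta G+M_j\theta^qG^{q/p},\qquad M_j:=2^{-j(1-q/p)}L(\alpha\sigma)^{-q/p}.
\]
As in~\cite{Pena}, the step therefore lowers $e:=F_j(x)-\min_\calC F_j$ by at least
\[
(G/2)\min\big\{1,\ (G^{1-q/p}/(2M_j))^{1/(q-1)}\big\}.
\]
Here $G\ge\max\{e,\eta\}$, and $e\le LD^q$ after the first step. For each $i\ge0$, the number of steps with $2^i\eta\le\max\{e,\eta\}<2^{i+1}\eta$ is thus at most $4+4(2M_j/(2^i\eta)^{1-q/p})^{1/(q-1)}$. The second term decays geometrically in both $i$ and $j$, because $q<p$. So the number of iterations in one call is
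\begin{equation}\label{eq:cost}
O\Big(\calL^2+\big(\sigma^{q/p}\eta^{1-q/p}\big)^{-1/(q-1)}\Big).
\end{equation}

\emph{Accuracy.} Suppose that $\sigma\le\sigma_*:=\eta^{1-\gamma}/(3\rho)$. Then
\begin{equation}\label{eq:tilt}
3\sigma\|x-x^*\|\le\max\{\eta,\subopt(x)\},\quad\forall\,x\in\calC .
\end{equation}
For $1\le j<J$, we have $\|\nabla A_j\|_*\le2^{-j}\sigma$, and so $\|\nabla f(x^j)\|_*=2^j\|\nabla A_j-\nabla A_{j-1}\|_*\le3\sigma$. By~\eqref{eq:tilt}, $\ell_{x^j}(x^*)\ge P^*-\eta$. Since $\|2^J\nabla A_{J-1}\|_*\le2\sigma$, another use of~\eqref{eq:tilt} gives
\[
F_J(x^J)=A_{J-1}(x^*)+2^{-J}\big(f(x^J)+\ip{2^J\nabla A_{J-1}}{x^J-x^*}\big)\ge(1-2^{-J})(P^*-\eta).
\]
The returned number is therefore at most $\subopt(x^1)+3\eta$. At $x^1$, either the Wolfe gap of $f$ is at most $2\eta$, or $\|\nabla f(x^1)\|_*\le\sigma$. In the latter case $\subopt(x^1)\le\sigma\|x^1-x^*\|$, and~\eqref{eq:tilt} gives $\subopt(x^1)\le\eta/3$. In both cases, the returned number is at most $5\eta=\varepsilon$.

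Thus the last call has $\sigma\ge\min\{1,\sigma_*/2\}$, and there are $O(\calL)$ calls. Summing~\eqref{eq:cost} over them gives $O(\calL^3+\eta^{-(1-r)/(q-1)})$. Since $r<1$, the second term dominates.
\end{proof}

\begin{remark}
Theorem~\ref{thm:FW} matches the primal rate in~\cite{Pena} with no condition on $r+q$. It modifies the FW method and assumes a unique minimizer, and it makes no claim about the Wolfe gaps of the unmodified method.
\end{remark}

\end{document}
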